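\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\oF}{\overline{F}}
\newcommand{\vt}{\vartheta}
\newcommand{\dto}{\stackrel{d}{\to}}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ai}{Ai}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Uniform error in quantile-based modal regression]{The limiting distribution of the uniform error in quantile-based conditional mode estimation}
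\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ota, Kato, and Hara proved that their quantile regression estimator of the conditional mode has a Chernoff limit at each fixed design point. They left open the rate and the limiting distribution of its uniform error. We determine both on convex sets of design points of any fixed dimension $p$, under their moment and smoothness conditions and their bandwidth range up to logarithmic factors. There are exactly two cases. If the quantile level of the mode is constant, the uniform error has a limit law at the pointwise rate. Otherwise it is larger by a factor of order $(\log n)^{1/3}$ and has a Gumbel limit. The centering involves a universal constant $H_p$, the mean reciprocal volume of a random convex set, with $H_1=2$ and $H_2=8/27$. We also prove the conjectured Gumbel law for expanding finite designs under a separation condition, show that it can fail without separation, and construct confidence bands with asymptotically exact coverage.
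\end{abstract}

\maketitle

\section{Introduction}

Modal regression describes an outcome by its most likely value given the regressors, which is a natural summary when the conditional distribution is skewed. The target is a function of the regressors. To draw a confidence band for this function, or to test a hypothesis about its shape, one needs the distribution of the largest estimation error over a region of design points.

Kernel estimators of the modal function \cite{Chen2016} slow down as regressors are added, and linear modal regression \cite{KempSantos2012,YaoLi2014} leads to a non-convex program. Ota, Kato, and Hara \cite{OKH} avoid both difficulties by minimizing a difference quotient, with bandwidth $h$, of a fitted linear quantile function. Their main theorem says that the error at a fixed design point, multiplied by $(nh^2)^{1/3}$, converges to a multiple of Chernoff's distribution \cite{Chernoff1964}. In their Remark 8 they ask for the rate and the limiting distribution of the $L^\infty$-error over a continuum or an expanding set of design points. For expanding sets they give a heuristic that treats the errors as independent Chernoff variables.

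In this paper we answer these questions. Let $T_n$ be the supremum of the standardized absolute error over a compact convex set of design points of dimension $p$. If the quantile level of the mode is not constant on this set, we show that
\[
2u_n^2(T_n-u_n)+\kappa u_n-(\nu_p-1)\log u_n,\qquad u_n=\{\tfrac12\log(nh^2)\}^{1/3},
\]
converges to a shifted Gumbel law, and we identify the shift. Here $\kappa$ is a multiple of the first Airy zero, $\nu_1=2$, and $\nu_p=2+3p/2$ for $p\ge2$. If the quantile level is constant, then $T_n$ converges without normalization. No further non-degeneracy condition is needed, because the linear quantile model excludes all intermediate cases. We also settle the expanding design problem for separated quantile levels, and we give a feasible confidence band.

Two lines of earlier work are closest to ours. The first changes the estimator. Zhang, Kato, and Ruppert \cite{ZKR} smooth the fitted quantile function. They obtain an asymptotically linear estimator with the faster uniform rate $(n/\log n)^{-2/7}$, together with Gaussian and bootstrap approximations over growing finite sets of design points. Finn and Horta \cite{FinnHorta} obtain uniform rates for another smoothed version. These results do not apply to the estimator of \cite{OKH}, which is not asymptotically linear. The second line concerns suprema of processes with Chernoff marginals. Hooghiemstra and Lopuha\"a \cite{HL} proved an extremal limit theorem for the stationary argmax process of Groeneboom \cite{Groeneboom1989}. Durot, Kulikov, and Lopuha\"a \cite{DKL} used it to derive the Gumbel limit of the $L^\infty$-error of Grenander-type estimators. The index in these papers is one-dimensional, and for $p=1$ our constants agree with Theorem 3.2 of \cite{DKL}. We know of no earlier limit law of this kind for a cube root estimator with a multidimensional index.

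The technical difficulty lies in the case $p\ge2$. The error is then approximated by the maximizer of a projection of a vector Brownian motion minus a parabola. The location of the parabola, its curvature, and the direction of projection all vary with the design point, and they affect high excursions on three different scales. The Markov structure of the one-parameter process is lost. We instead compute joint exceedance probabilities from a barrier estimate, based on the Cameron--Martin and Feynman--Kac reduction of \cite{Groeneboom1989}. We pass to the supremum by Berman's sojourn method \cite{Berman1982}, in the form of the harmonic mean formula \cite{Aldous1989,BHS}. A stability lemma for near-maximizers then transfers the result to the estimator.

Section \ref{sec: setup} recalls the estimator. Section \ref{sec: limits} states the limit theorems and the confidence band, and Section \ref{sec: discussion} discusses their scope. The proofs are in Appendix \ref{sec: proofs}, except for the estimates on Brownian motion, which are proved in Appendix \ref{sec: field}.

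\section{Setup and estimator}
\label{sec: setup}

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)\in\R\times\R^d$, and let $\cX$ be the support of $X$. For $x\in\cX$, suppose that $Y$ given $X=x$ has a density $f(\cdot\mid x)$ with a unique maximizer $m(x)$, and that its quantile function is
\[
Q_x(\tau)=x^T\beta(\tau),\qquad\tau\in(0,1).
\]
The sparsity function $s_x(\tau)=Q_x'(\tau)=1/f(Q_x(\tau)\mid x)$ is smallest at the level $\tau_x$ for which $Q_x(\tau_x)=m(x)$. We call $\tau_x$ the \emph{modal level}.

Let $\hat\beta(\tau)$ be the quantile regression estimator of \cite{KoenkerBassett1978}. For a bandwidth $h=h_n$, write $\Delta_hg(\tau)=\{g(\tau+h)-g(\tau-h)\}/(2h)$ and
\[
\hat s_x(\tau)=x^T\Delta_h\hat\beta(\tau),\qquad r_n=(nh^2)^{1/3},\qquad u_n=(\tfrac32\log r_n)^{1/3}.
\]
Fix $\varepsilon\in(0,1/2)$. The estimator of \cite{OKH} is $\hat m(x)=x^T\hat\beta(\hat\tau_x)$, where $\hat\tau_x\in[\varepsilon,1-\varepsilon]$ approximately minimizes $\hat s_x$. We require that
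\begin{equation}
\hat s_x(\hat\tau_x)\le\inf_{\tau\in[\varepsilon,1-\varepsilon]}\hat s_x(\tau)+o(r_n^{-2}u_n^{-1})
\label{eq: tolerance}
\end{equation}
uniformly over the design points considered. This tolerance is that of \cite{OKH} divided by $u_n$, and it can always be met.

\section{Limiting distributions}
\label{sec: limits}

\subsection{Limiting distributions}

Let $\cX_0\subset\cX$ be a compact convex set whose affine hull $\mathcal A$ has dimension $p\ge1$ and does not contain the origin. The last requirement holds automatically if the model has an intercept. Gradients, interiors, and integrals in $x$ are taken in $\mathcal A$, in orthonormal coordinates. We write $|\cdot|$ for the Lebesgue measure of a set.

\begin{assumption}
\label{as}
\leavevmode
\begin{enumerate}
\item[(i)] $\E\|X\|^4<\infty$.
\item[(ii)] $\Sigma=\E[XX^T]$ is nonsingular.
\item[(iii)] Each $f(\cdot\mid x)$ is of class $C^3$, and its derivatives $f^{(j)}$, $0\le j\le3$, are bounded on $\R\times\cX$.
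\item[(iv)] $f(y\mid x)$ is bounded away from zero for $x\in\cX$ and $Q_x(\varepsilon/2)\le y\le Q_x(1-\varepsilon/2)$.
\item[(v)] $nh^8(\log n)^2\to0$ and $nh^5/\log n\to\infty$.
\item[(vi)] For every $x\in\cX_0$, $\tau_x\in(\varepsilon,1-\varepsilon)$ and $f^{(2)}(m(x)\mid x)<0$.
\end{enumerate}
\end{assumption}

Apart from the two logarithms in (v), these are the hypotheses of Theorem 1 in \cite{OKH} at each point of $\cX_0$. Put $J(\tau)=\E[f(X^T\beta(\tau)\mid X)XX^T]$ and $A(\tau)=\Sigma^{1/2}J(\tau)^{-1}$, and define
\[
\sigma_x=\frac{\|A(\tau_x)x\|}{\sqrt2},\quad v_x=\frac{s_x''(\tau_x)}2,\quad c_x=\Big(\frac{\sigma_x}{v_x}\Big)^{2/3},\quad\omega_x=\frac{A(\tau_x)x}{\|A(\tau_x)x\|},\quad\ell_x=s_x(\tau_x)c_x.
\]
Let $Z$ be the maximizer of $B(t)-t^2$, where $B$ is a two-sided standard Brownian motion. The theorem of \cite{OKH} states that $r_n\{\hat m(x)-m(x)\}/\ell_x\dto Z$ for fixed $x$. We study
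\[
T_n=\sup_{x\in\cX_0}\frac{r_n|\hat m(x)-m(x)|}{\ell_x}.
\]

The limit involves one constant that depends on the model and three that do not. The first is $V=\int_{\cX_0}\cV(x)\,dx$, where $\cV(x)=\|\nabla\tau_x\|/c_x$ if $p=1$, and
\begin{equation}
\cV(x)=\frac1{c_x^2}\bigg\{\sum_{1\le k_1<\dots<k_{p-2}\le d}\det\big(\nabla\tau_x,\nabla c_x,\nabla\omega_{x,k_1},\dots,\nabla\omega_{x,k_{p-2}}\big)^2\bigg\}^{1/2}
\label{eq: V}
\end{equation}
if $p\ge2$. For $p=2$ this is $|\det(\nabla\tau_x,\nabla c_x)|/c_x^2$.

\begin{lemma}[Dichotomy]
\label{lem: dichotomy}
Under Assumption \ref{as}, $\tau_x$, $c_x$, and $\omega_x$ extend to $C^1$ functions on a neighborhood of $\cX_0$ in $\mathcal A$. Either $\tau_x$ is constant on $\cX_0$, or $\nabla\tau_x\ne0$ everywhere on $\cX_0$ and $\cV>0$ almost everywhere on $\cX_0$.
\end{lemma}

Next, let $\mathsf a_1$ be the largest zero of the Airy function, and put $\kappa=2^{1/3}|\mathsf a_1|$ and $\lambda=4^{1/3}/\Ai'(\mathsf a_1)$. Integrating the density asymptotics in Corollary 3.4 of \cite{Groeneboom1989} gives
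\begin{equation}
\oF(z):=\Prob(Z>z)\sim\frac\lambda z\exp\big(-\tfrac23z^3-\kappa z\big),\qquad z\to\infty.
\label{eq: tail}
\end{equation}

For the last constant, take three independent objects: an exponential variable $E$ with rate $2$, a Poisson process $\{(s_i,y_i)\}$ on $(0,1)\times(0,\infty)$ with intensity $2$, and a standard Brownian motion $W$ in $\R^{p-2}$. For $\theta=(\alpha,\gamma,\delta)\in\R\times\R\times\R^{p-2}$ and $s\le1$, let
\[
g_\theta(s)=\delta^TW(1-s)-2\alpha(1-s)-\tfrac12(3\gamma-\|\delta\|^2)(1-s^2).
\]
For $p=2$ we omit $\delta$, and for $p=1$ we omit both $\gamma$ and $\delta$; omitted coordinates are read as zero. Define
\[
\cE_p=\{\theta\in\R^p:\alpha+\gamma<E\text{ and }g_\theta(s_i)<y_i\text{ for all }i\},\qquad H_p=\E\big[\,|\cE_p|^{-1}\big].
\]
The set $\cE_p$ is convex and contains a neighborhood of the origin. Finally, let $\nu_1=2$ and $\nu_p=2+3p/2$ for $p\ge2$. The following is our main result.

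\begin{theorem}[Limiting distributions]
\label{thm: main}
Under Assumption \ref{as},
\begin{equation}
\sup_{x\in\cX_0}\sup_{t\in\R}\big|\Prob\big(r_n\{\hat m(x)-m(x)\}/\ell_x\le t\big)-\Prob(Z\le t)\big|\to0,
\label{eq: pointwise}
\end{equation}
and the following statements hold.
\begin{enumerate}
\item[(a)] If $\tau_x$ is not constant on $\cX_0$, then $0<H_pV<\infty$ and, for every $y\in\R$,
\[
\Prob\{2u_n^2(T_n-b_n)\le y\}\to e^{-e^{-y}},\qquad
b_n=u_n+\frac{-\kappa u_n+(\nu_p-1)\log u_n+\log(2\lambda H_pV)}{2u_n^2}.
\]
\item[(b)] If $\tau_x$ is constant on $\cX_0$, then
\[
T_n\dto\sup_{x\in\cX_0}\max\big\{|t|:t\text{ maximizes }c_x^{-1/2}\omega_x^T\bB(c_xt)-t^2\big\},
\]
where $\bB$ is a two-sided standard Brownian motion in $\R^d$. The limit is almost surely positive and finite.
\end{enumerate}
\end{theorem}

\begin{proposition}[The constants]
\label{prop: constants}
$H_1=2$ and $H_2=8/27$.
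\end{proposition}

\begin{remark}[Rates of convergence]
The exact order of $\sup_{\cX_0}|\hat m-m|$ is $(nh^2/\log n)^{-1/3}$ in case (a) and $(nh^2)^{-1/3}$ in case (b). Linear location-scale models belong to case (b). Case (a) occurs for every $p$. For example, take $\cX_0=\cX=\{1\}\times[0,1]^p$, let $\beta_1$ be the standard normal quantile function, and let $\beta_2,\dots,\beta_{p+1}$ be smooth, compactly supported in $(0,1)$, and small in $C^4$, with $\beta_2''(1/2)\ne0$. In particular $0<H_p<\infty$ for all $p$.
\end{remark}

\begin{remark}[The exponent $\nu_p$]
The proof shows that a standardized error above a high level $z$ persists while $r_n\tau_x$ moves by order $z^{-2}$, $c_x$ by order $z^{-3}$, and $\omega_x$ by order $z^{-3/2}$. In these units $\cE_p$ is the limiting excursion set. Along a segment only the first scale is visible. For $p\ge2$, one direction changes $\tau_x$, a second changes $c_x$, and the other $p-2$ change only $\omega_x$. This gives $\nu_p=2+3+\frac32(p-2)$.
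\end{remark}

We turn to expanding finite designs. The norming constants in the next theorem are the ones proposed in Remark 8 of \cite{OKH}.

\begin{theorem}[Expanding sets of design points]
\label{thm: grid}
Suppose that Assumption \ref{as} holds. Let $x^1,\dots,x^{L_n}\in\cX_0$ be points, possibly depending on $n$, such that $L_n\to\infty$ and
\[
d_n:=r_n(\log L_n)^{2/3}\min_{j\ne k}|\tau_{x^j}-\tau_{x^k}|\to\infty.
\]
Put $\bar u_n=(\frac32\log L_n)^{1/3}$ and $\bar b_n=\bar u_n+\{-\kappa\bar u_n-\log\bar u_n+\log(2\lambda)\}/(2\bar u_n^2)$. Then, for every $y\in\R$,
\begin{equation}
\Prob\Big\{2\bar u_n^2\Big(\max_{j\le L_n}\frac{r_n|\hat m(x^j)-m(x^j)|}{\ell_{x^j}}-\bar b_n\Big)\le y\Big\}\to e^{-e^{-y}}.
\label{eq: grid}
\end{equation}
\end{theorem}

\begin{remark}[Range of validity of the independence heuristic]
Let $p=1$ in case (a), and take equally spaced design points. Their modal levels are distinct, and Theorem \ref{thm: grid} applies whenever $L_n\to\infty$ and $L_n=o(r_nu_n^2)$. Suppose instead that $L_n/(r_nu_n^2)\to\infty$. The level $z=\bar b_n+y/(2\bar u_n^2)$ then satisfies $r_nu_n^2\oF(z)\to0$, so $2u_n^2(z-b_n)\to\infty$. By Theorem \ref{thm: main}, the probability in \eqref{eq: grid} tends to one for every $y$. Thus the heuristic breaks down exactly at the order $L_n\asymp(nh^2)^{1/3}(\log n)^{2/3}$.
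\end{remark}

\subsection{Inference}

To use Theorem \ref{thm: main}(a) we need estimates of $\ell_x$ and $V$. If $\Pi$ is the orthogonal projection onto the direction space of $\mathcal A$, then
\begin{equation}
\nabla\tau_x=-\Pi\beta''(\tau_x)/\{x^T\beta'''(\tau_x)\}.
\label{eq: gradient}
\end{equation}
In \eqref{eq: V} we may differentiate $c_x$ and $\omega_x$ with $\tau_x$ held fixed, since this changes the other columns only by multiples of $\nabla\tau_x$. Hence $\ell_x$ and $\cV(x)$ are explicit continuous functions of $x$ and of the values of $\beta',\beta'',\beta'''$, and $A$ at $\tau_x$. Define $\hat\ell_x$, $\hat V$, and $\hat b_n$ by substituting $\hat\tau_x$ and, with $h'=n^{-1/8}$,
\[
\hat\beta^{(j)}=\Delta_{h'}^j\hat\beta,\qquad\hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^T,\qquad\hat J(\tau)=\frac1n\sum_{i=1}^n\frac{X_iX_i^T}{\max\{X_i^T\hat\beta^{(1)}(\tau),1/\log n\}}.
\]

\begin{proposition}[Confidence band]
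\label{prop: band}
In case (a) of Theorem \ref{thm: main}, for every $q\in(0,1)$,
\[
\Prob\bigg(|\hat m(x)-m(x)|\le\frac{\hat\ell_x}{r_n}\Big\{\hat b_n-\frac{\log\log(1/q)}{2u_n^2}\Big\}\text{ for all }x\in\cX_0\bigg)\to q.
\]
\end{proposition}

\section{Discussion}
\label{sec: discussion}

We have extended the pointwise theorem of \cite{OKH} to a limit theorem for the uniform error in every fixed dimension. The outcome depends on whether the modal level varies. When it does, the dimension and the model enter only through the last two terms of the centering.

Some questions remain. Condition (v) excludes logarithmic margins at both ends of the bandwidth range of \cite{OKH}, and we do not treat those margins. For $p\ge3$ we have a probabilistic formula for $H_p$ but no closed form. The band is justified only asymptotically. Gumbel approximations often converge slowly, and we have not studied its finite sample coverage.

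\appendix

\section{Proofs}
\label{sec: proofs}

\subsection{Preliminaries}

The letter $C$ denotes positive constants that do not depend on $n$ or $z$. Probabilities of non-measurable events are outer probabilities. A point $t$ is an \emph{$\eta$-maximizer} of $\xi$ if $\xi(t)\ge\sup\xi-\eta$. By \eqref{eq: tail},
\begin{equation}
\oF(z+y/z^2)/\oF(z)\to e^{-2y}\quad\text{locally uniformly in }y.
\label{eq: ratio}
\end{equation}
We use Theorem 1 of \cite{AGG} in the following form. Let $A_i$ be finitely many events, and let $i\sim j$ be a symmetric relation between distinct indices such that $A_i$ is independent of $\{A_j:j\ne i,\ j\not\sim i\}$. Then
\begin{equation}
\Big|\Prob\Big(\bigcap_iA_i^c\Big)-e^{-\sum_i\Prob(A_i)}\Big|\le\sum_i\Prob(A_i)^2+\sum_i\sum_{j\sim i}\{\Prob(A_i)\Prob(A_j)+\Prob(A_i\cap A_j)\}.
\label{eq: AGG}
\end{equation}

Let $\bB$ be a two-sided standard Brownian motion in $\R^d$. A \emph{parameter} is a triple $\vt=(a,c,\omega)$, where $a\in\R$, $c$ lies in a fixed compact subset of $(0,\infty)$, and $\omega\in\R^d$ is a unit vector. Put
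\[
\xi_\vt(t)=c^{-1/2}\omega^T\{\bB(a+ct)-\bB(a)\}-t^2,
\]
and let $Z_\vt$ be the largest maximizer of $\xi_\vt$. Each $Z_\vt$ is distributed as $Z$, and we call $(Z_\vt)$ the \emph{Chernoff field}. At level $z$ we compare parameters by
\[
\rho(\vt,\vt')=z^2|a-a'|+z^3|c-c'|+z^3\|\omega-\omega'\|^2.
\]
Replacing $\bB$ by $c_0^{-1/2}\{\bB(a_0+c_0\,\cdot)-\bB(a_0)\}$ relabels $\vt$ as $((a-a_0)/c_0,c/c_0,\omega)$ and changes $\rho$ by bounded factors. So we may \emph{normalize} any one parameter to the form $(0,1,\omega_0)$. Time reversal replaces $a$ by $-a$ and exchanges the two tails.

The identity $\Prob\{B(t)>z^2+zt\text{ for some }t\ge0\}=e^{-2z^3}$ gives
\begin{equation}
\Prob\{\|\bB(t)\|>\sqrt d\,z(z+|t|)\text{ for some }t\in\R\}\le4de^{-2z^3}.
\label{eq: localization}
\end{equation}
For $z\ge1$, outside this event we have $|\xi_\vt(t)+t^2|\le Cz(z+|t|)$ whenever $|a|\le z$. All $1$-maximizers of these $\xi_\vt$ then lie in $[-Cz,Cz]$.

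The next three lemmas are proved in Appendix \ref{sec: field}. For a process $\xi(t)=B(t)-t^2$, define the standard normal variables $N^\pm(\xi)=\sqrt{3/z^3}\int_0^z\{B(\pm z)-B(\pm t)\}\,dt$. Integration by parts gives
\begin{equation}
N^\pm(\xi_\vt)=\int\psi_\vt^\pm(t)^Td\bB(t),\qquad\psi_\vt^\pm(t)=\sqrt{3/(cz)^3}\,(t-a)\,I\{0<\pm(t-a)<cz\}\,\omega.
\label{eq: kernel}
\end{equation}

\begin{lemma}[Two-point bounds]
\label{lem: pair}
The following hold for large $z$ and signs $\mathsf s,\mathsf s'\in\{+,-\}$.
\begin{enumerate}
\item[(a)] Let $\xi,\xi'$ each be distributed as $B(t)-t^2$, with maximizers $Z,Z'$. If $(N^{\mathsf s}(\xi),N^{\mathsf s'}(\xi'))$ is Gaussian with correlation at most $\varrho<1$, then $\Prob(\mathsf sZ>z,\mathsf s'Z'>z)\le C\oF(z)e^{-z^3/C}$, where $C$ depends on $\varrho$.
\item[(b)] For each $\rho_1>0$ there is $\varrho<1$ such that $\langle\psi_\vt^{\mathsf s},\psi_{\vt'}^{\mathsf s'}\rangle_{L^2}\le\varrho$ whenever $\mathsf s\ne\mathsf s'$ or $\rho(\vt,\vt')\ge\rho_1z^3$.
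\item[(c)] $\Prob(Z_\vt>z,Z_{\vt'}>z)\le C\oF(z)\exp[-\min\{\rho(\vt,\vt'),z^3\}/C]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Local limit]
\label{lem: local}
Let $\vt_0=(0,1,\omega_0)$. If $p\ge3$, let $O$ be a $d\times(p-2)$ matrix with orthonormal columns orthogonal to $\omega_0$; otherwise read $O\delta$ as zero. Let $\theta_j=(\alpha_j,\gamma_j,\delta_j)\in\R^p$, $1\le j\le l$, and let $\vt_j=(a_j,c_j,\omega_j)$ depend on $z$ in such a way that
\[
\big(z^2a_j,\ z^3(c_j-1),\ z^{3/2}(\omega_j-\omega_0)\big)\to(\alpha_j,\gamma_j,O\delta_j),\qquad z\to\infty.
\]
Then $\Prob(Z_{\vt_1}>z,\dots,Z_{\vt_l}>z\mid Z_{\vt_0}>z)\to\Prob(\theta_1,\dots,\theta_l\in\cE_p)$.
\end{lemma}

\begin{lemma}[Stability of exceedances]
\label{lem: stability}
For each $\zeta\in(0,1)$ there are $\rho_0>0$ and $C$ such that the following holds for large $z$, $0<\eta<1/C$, and every set $\Theta$ of parameters with $\rho\le\rho_0$ on $\Theta\times\Theta$. Let $\cU$ be the event that some $\xi_\vt$, $\vt\in\Theta$, has an $(\eta/z)$-maximizer in $[z+\zeta/z^2,\infty)$. Let $\cU'$ be the event that there is $\vt\in\Theta$ such that, for every $\vt'$ with $\rho(\vt,\vt')\le\eta^4$, all $(\eta/z)$-maximizers of $\xi_{\vt'}$ exceed $z$. Then
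\[
\Prob(\cU)\le C\oF(z),\qquad\Prob(\cU\setminus\cU')\le C\eta\oF(z)+4de^{-2z^3}.
\]
The same bounds hold for the left tail.
\end{lemma}

\subsection{Proof of Lemma \ref{lem: dichotomy}}

By (iii) and (iv), each $Q_x$ is $C^4$ on $(\varepsilon/2,1-\varepsilon/2)$. So is $\beta$, because $\cX$ spans $\R^d$. On this interval $J$ is positive definite, and it is $C^1$ by dominated convergence.

As the unique minimizer of $x^T\beta'(\tau)$ on $[\varepsilon,1-\varepsilon]$, the level $\tau_x$ is continuous on $\cX_0$. It solves $x^T\beta''(\tau)=0$, and $x^T\beta'''(\tau_x)=-f^{(2)}(m(x)\mid x)s_x(\tau_x)^4>0$. The implicit function theorem gives the asserted smoothness and \eqref{eq: gradient}. If $\nabla\tau_x=0$ at some point, then $x'^T\beta''(\tau_x)=0$ for all $x'\in\mathcal A$. By local uniqueness, the modal level is then constant near $x$. Hence $\{\nabla\tau_x=0\}$ is open and closed in $\cX_0$, so it is empty or equal to $\cX_0$.

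Suppose that it is empty. Let $\mathsf l$ be a linear functional equal to one on $\mathcal A$. Then $x=A(\tau_x)^{-1}\omega_x/\mathsf l(A(\tau_x)^{-1}\omega_x)$. It follows that the derivative of $x\mapsto(\tau_x,\omega_x)$ is injective, and that
\begin{equation}
\|x-x'\|\le C(|\tau_x-\tau_{x'}|+\|\omega_x-\omega_{x'}\|),\qquad x,x'\in\cX_0.
\label{eq: inverse}
\end{equation}
For $p=1$ there is nothing more to prove. For $p\ge2$, injectivity shows that $\cV(x)=0$ exactly when $\nabla c_x$ is a multiple of $\nabla\tau_x$, that is, when $x$ is a critical point of $c$ on its level set of $\tau$. The level set at $\tau$ coincides locally with the affine space $\mathcal A_\tau=\{x\in\mathcal A:x^T\beta''(\tau)=0\}$, and there
\[
c_x^{-3/2}=x^T\beta'''(\tau)/(\sqrt2\,\|A(\tau)x\|).
\]
The right side is homogeneous of degree zero, so a critical point on $\mathcal A_\tau$ is critical on the linear span of $\mathcal A_\tau$. The ratio of a nonzero linear form to a Euclidean norm is critical only on one line through the origin, and such a line meets $\mathcal A_\tau$ at most once. Thus $\cV$ has at most one zero on each level set. Fubini's theorem, in local coordinates that include $\tau_x$, completes the proof. \qed

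\subsection{Proof of Theorem \ref{thm: main}}

We need a strong approximation, which is proved after the theorem.

\begin{lemma}[Strong approximation]
\label{lem: strong}
For each $n$, the sample can be constructed together with a two-sided standard Brownian motion $\bW$ in $\R^d$ so that, uniformly on $[\varepsilon/2,1-\varepsilon/2]$,
\[
\hat\beta(\tau)-\beta(\tau)=-n^{-1/2}A(\tau)^T\{\bW(\tau)-\tau\bW(1)\}+O_\Prob(n^{-3/4}\log n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Steps 1 and 2 apply to both cases. Steps 3--5 prove (a), and Step 6 proves (b). Condition (v) gives $u_n\asymp(\log n)^{1/3}$ and
\begin{equation}
r_n^2n^{-1/2}=o(u_n^{-1}),\qquad r_nh^2=o(u_n^{-2}),\qquad u_n=o(r_nh).
\label{eq: orders}
\end{equation}

\underline{Step 1}. We expand the criterion uniformly. Define
\[
\bB_n(t)=\sqrt{r_n/2}\,\{\bW(t/r_n+h)-\bW(t/r_n-h)\}.
\]
On any interval of length at most $2r_nh$, its increments are those of a standard Brownian motion. Since $A$ is Lipschitz and $r_n^2n^{-3/4}h^{-1}=n^{-1/12}h^{1/3}$, Lemma \ref{lem: strong} and \eqref{eq: orders} give
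\[
r_n^2\hat s_x(\tau)=r_n^2\Delta_hQ_x(\tau)-2^{-1/2}\{A(\tau)x\}^T\bB_n(r_n\tau)+o_\Prob(u_n^{-1})
\]
uniformly on $\cX_0\times[\varepsilon,1-\varepsilon]$. Put $\tau=\tau_x+c_xt/r_n$. Replacing $A(\tau)$ by $A(\tau_x)$ costs $O_\Prob(|t|r_n^{-1/2})$. Also, $\Delta_hQ_x-s_x$ has derivative $\Delta_hs_x-s_x'=O(h^2)$.

Let $\vt_x=(r_n\tau_x,c_x,\omega_x)$, and let $\xi_{n,x}$ be $\xi_{\vt_x}$ with $\bB_n$ in place of $\bB$. Using $v_xc_x^2=\sigma_xc_x^{1/2}$ and \eqref{eq: orders}, we obtain, uniformly,
\begin{equation}
-\frac{r_n^2\{\hat s_x(\tau)-\hat s_x(\tau_x)\}}{v_xc_x^2}=\xi_{n,x}(t)+t^2-q_{n,x}(t)+o_\Prob(1)(u_n^{-1}+|t|u_n^{-2}),
\label{eq: expansion}
\end{equation}
where $q_{n,x}(t)=r_n^2\{s_x(\tau)-s_x(\tau_x)\}/(v_xc_x^2)$. Taylor's theorem gives $q_{n,x}(t)=t^2+O(|t|^3/r_n)$. Compactness and uniqueness of $\tau_x$ then give $q_{n,x}(t)\ge t^2/C$ for all $\tau\in[\varepsilon,1-\varepsilon]$.

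Apply \eqref{eq: localization} with $z=u_n$ to the two Brownian motions that make up $\bB_n$, restarted at each multiple of $u_n$ in $[0,r_n]$. Since $r_ne^{-2u_n^3}\to0$, with probability tending to one we have $|\xi_{n,x}(t)+t^2|\le Cu_n(u_n+|t|)$ for all $x$ and $t$. Let $\hat t_x=r_n(\hat\tau_x-\tau_x)/c_x$. By \eqref{eq: tolerance} and \eqref{eq: expansion}, for every sufficiently large constant $K\ge4$,
\begin{equation}
\Prob\Big(\sup_x|\hat t_x|\le Ku_n\Big)\to1,\qquad\sup_x\Big\{\max_{|t|\le Ku_n}\xi_{n,x}(t)-\xi_{n,x}(\hat t_x)\Big\}=o_\Prob(u_n^{-1}).
\label{eq: near}
\end{equation}
As $\hat\beta-\beta=O_\Prob(n^{-1/2})$ uniformly, we also have
\begin{equation}
\sup_x\big|r_n\{\hat m(x)-m(x)\}/\ell_x-\hat t_x\big|=O_\Prob(r_nn^{-1/2}+u_n^2/r_n)=o_\Prob(u_n^{-2}).
\label{eq: delta}
\end{equation}
It therefore suffices to study $\hat t_x$ and $\hat T_n=\sup_x|\hat t_x|$.

\underline{Step 2}. We replace $\bB_n$ by Brownian motions. Divide $\cX_0$ into the blocks
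\[
\cB_i=\{x\in\cX_0:iu_n\le r_n\tau_x<(i+1)u_n\}.
\]
For $x\in\cB_i$, the restriction of $\xi_{n,x}$ to $[-Ku_n,Ku_n]$ depends only on the increments of $\bB_n$ on $I_i=[(i-C)u_n,(i+C)u_n]$. By \eqref{eq: orders}, these increments are Brownian for large $n$. Extend them to a two-sided Brownian motion $\bB^i$, using new independent randomness for each $i$. For $x\in\cB_i$, let $\xi_x$ and $Z_x$ be $\xi_{\vt_x}$ and $Z_{\vt_x}$ built from $\bB^i$. If $K$ is large, then \eqref{eq: localization}, applied to each $\bB^i$ restarted at $iu_n$, and \eqref{eq: near} give
\begin{equation}
\sup_{x\in\cX_0}\Big\{\max_{t\in\R}\xi_x(t)-\xi_x(\hat t_x)\Big\}=o_\Prob(u_n^{-1}).
\label{eq: coupling}
\end{equation}
Each $\xi_x$ is distributed as $B(t)-t^2$, whose maximizer is unique and has a continuous law. So $\hat t_{x_n}\dto Z$ along every sequence $x_n\in\cX_0$, which proves \eqref{eq: pointwise}.

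We record the dependence between blocks. For $z\le Ku_n$, the variable $N^\pm(\xi_x)$ is the integral of the kernel \eqref{eq: kernel} against $\bB_n$. Two such integrals, with kernels $\psi$ and $\psi'$, are jointly Gaussian with covariance
\begin{equation}
\langle\psi,\psi'\rangle-\tfrac12\langle\psi,\psi'(\cdot+2r_nh)\rangle-\tfrac12\langle\psi,\psi'(\cdot-2r_nh)\rangle.
\label{eq: covariance}
\end{equation}
The supports have length $o(r_nh)$, so at most one term is nonzero. The covariance is therefore at most $\max\{\langle\psi,\psi'\rangle,1/2\}$.

\underline{Step 3}. We find the size of an excursion. From here to Step 5, suppose that $\tau_x$ is not constant, and let $z=z_n\to\infty$ satisfy
\begin{equation}
2\oF(z)r_nz^{\nu_p}\to\chi\in(0,\infty).
\label{eq: level}
\end{equation}
Then $z\sim u_n$. Let $\mu$ be $r_nz^{\nu_p}$ times Lebesgue measure on $\cX_0$, and put
\[
S_i=S_i(z)=\mu\{x\in\cB_i:|Z_x|>z\}.
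\]
Since $\nabla\tau_x\ne0$, the image of Lebesgue measure on $\cX_0$ under $x\mapsto\tau_x$ has a bounded density. Hence $\mu(\cB_i)\le Cz^{\nu_p+1}$. Call $x$ \emph{$\iota$-central} if $r_n\tau_x$ is at distance at least $\iota u_n$ from $u_n\mathbb Z$. The points that are not $\iota$-central have Lebesgue measure at most $C\iota$. Call $x$ \emph{regular} if it is interior to $\cX_0$ and $\cV(x)>0$. By Lemma \ref{lem: dichotomy}, the other points form a compact null set $\mathcal N$.

Fix a regular $x$, and let first $p\ge2$. Choose a basis $\Gamma$ of $\{\nabla\tau_x,\nabla c_x\}^\perp$ such that $O=(\partial\omega_x/\partial x)\Gamma$ has orthonormal columns. These columns are orthogonal to $\omega_x$. Define
\[
\Phi(x')=\Big(\frac{\tau_{x'}-\tau_x}{c_x},\ \frac{c_{x'}}{c_x}-1,\ O^T(\omega_{x'}-\omega_x)\Big),\qquad\theta(x')=\big(r_nz^2\Phi_1,\ z^3\Phi_2,\ z^{3/2}\Phi_3\big)(x').
\]
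For $p=1$, keep only the first coordinate. Evaluating the determinants in \eqref{eq: V} on a basis that extends $\Gamma$, and using the Cauchy--Binet formula, we see that $\Phi$ has absolute Jacobian $\cV(x)$ at $x$. So $\Phi$ is a bi-Lipschitz $C^1$ chart on a fixed neighborhood $\mathcal O\subset\cX_0$ of $x$. It has the following properties.
\begin{enumerate}
\item[(P1)] The image of $\mu|_{\mathcal O}$ under $\theta$ has a density on $\theta(\mathcal O)$ that lies between $1/C$ and $C$ and tends to $1/\cV(x)$ locally uniformly.
\item[(P2)] If $\theta(x')=(\alpha,\gamma,\delta)$ is held fixed and $\vt_x$ is normalized, then $\vt_{x'}$ satisfies the hypothesis of Lemma \ref{lem: local}.
\item[(P3)] $\rho(\vt_x,\vt_{x'})\ge(|\alpha|+|\gamma|+\|\delta\|^2)/C$ on $\mathcal O$, and $\rho(\vt_x,\vt_{x'})\ge z^3/C$ off $\mathcal O$.
\item[(P4)] $\rho(\vt_{x'},\vt_{x''})\le C\|\theta(x')-\theta(x'')\|$ for $x',x''\in\mathcal O$, whenever this norm is at most one.
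\end{enumerate}
For (P2), note that $z^{3/2}(x'-x)\to\Gamma\delta$ if $p\ge2$, while $x'-x=O(r_n^{-1}z^{-2})=o(z^{-3})$ if $p=1$. The second part of (P3) follows from \eqref{eq: inverse}. The remaining assertions follow directly from the definition of the chart.

Let $i(x)$ be the index of the block containing $x$. We claim that, along any subsequence on which $x$ is $\iota$-central,
\begin{equation}
\text{the law of }S_{i(x)}\text{ given }|Z_x|>z\text{ converges to that of }|\cE_p|/\cV(x).
\label{eq: sojourn}
\end{equation}
By time reversal it is enough to condition on $Z_x>z$. Let $S^{[r]}=\mu\{x'\in\mathcal O:\|\theta(x')\|\le r,\ Z_{x'}>z\}$. For fixed $r$ and large $n$, all these $x'$ lie in $\cB_{i(x)}$. By (P1), (P2), Lemma \ref{lem: local}, and bounded convergence, every conditional moment of $S^{[r]}$ converges to the corresponding moment of $|\cE_p\cap\{\|\theta\|\le r\}|/\cV(x)$. The variables are bounded, so they converge in law. Within a block $\rho\le Cz^3$, and so Lemma \ref{lem: pair} and (P3) give
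\[
\E[S_{i(x)}-S^{[r]}\mid Z_x>z]\le C\int_{\|\theta\|>r}e^{-(|\alpha|+|\gamma|+\|\delta\|^2)/C}\,d\theta+Cz^{\nu_p+1}e^{-z^3/C}.
\]
The same estimate bounds the conditional mean of $S^{[r]}$ uniformly in $r$. Thus $\E|\cE_p|<\infty$, and $H_p>0$. Letting $n\to\infty$ and then $r\to\infty$ proves \eqref{eq: sojourn}.

\underline{Step 4}. We count the blocks with $S_i>\varsigma$. Only those $\varsigma>0$ are used for which $\Prob\{|\cE_p|=\varsigma\cV(x)\}=0$ for almost every $x$; this excludes at most countably many values. By Fubini's theorem,
\[
\sum_i\Prob(S_i>\varsigma)=2\oF(z)r_nz^{\nu_p}\int_{\cX_0}\E\Big[\frac{I(S_{i(x)}>\varsigma)}{S_{i(x)}}\ \Big|\ |Z_x|>z\Big]dx.
\]
The integrand is at most $1/\varsigma$. Since $\iota$ is arbitrary, \eqref{eq: sojourn} shows that it converges in measure. Hence
\[
\sum_i\Prob(S_i>\varsigma)\to\chi V_\varsigma,\qquad V_\varsigma=\int_{\cX_0}\cV(x)\,\E\big[|\cE_p|^{-1}I\{|\cE_p|>\varsigma\cV(x)\}\big]dx,
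\]
and $V_\varsigma\uparrow H_pV$ as $\varsigma\downarrow0$.

The variable $S_i$ depends only on the increments of $\bW$ over the two intervals $I_i/r_n\pm h$ and on the extension used for $\bB^i$. For $i\ne j$, write $i\sim j$ if an interval for $i$ meets an interval for $j$. Each index has at most $C$ neighbors. Since $\max_i\Prob(S_i>\varsigma)\le C\oF(z)z^{\nu_p+1}/\varsigma\to0$, the product terms in \eqref{eq: AGG} vanish in the limit. Moreover,
\[
\sum_i\sum_{j\sim i}\Prob(S_i>\varsigma,S_j>\varsigma)\le\frac C\varsigma\int_{\cX_0}\sum_{j\sim i(x)}\Prob(S_j>\varsigma\mid|Z_x|>z)\,dx.
\]
This integrand is bounded. If $x$ is $\iota$-central and $x'$ lies in another block, then $\rho(\vt_x,\vt_{x'})\ge\iota z^3/2$. By \eqref{eq: covariance}, Lemma \ref{lem: pair}(a) and (b), and Markov's inequality, the integrand at such $x$ is at most $C\varsigma^{-1}z^{\nu_p+1}e^{-z^3/C}$, with $C$ depending on $\iota$. So the integral tends to zero, and \eqref{eq: AGG} yields
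\begin{equation}
\Prob\Big(\max_iS_i(z)\le\varsigma\Big)\to e^{-\chi V_\varsigma}.
\label{eq: poisson}
\end{equation}

\underline{Step 5}. We pass from sojourns to the supremum. Fix $\zeta\in(0,1)$ and the corresponding $\rho_0$ of Lemma \ref{lem: stability}. Constants in this step may depend on $\zeta$.

\underline{Step 5-(a)}. We partition $\cX_0$ into \emph{cells}, each contained in one block and of $\rho$-diameter at most $\rho_0$. For $p=1$, use intervals whose length is a small multiple of $r_n^{-1}z^{-2}$. For $p\ge2$, start from cubes whose side is a small multiple of $z^{-3/2}$. Split each cube according to the value of $r_n\tau_x$, in steps of a small multiple of $z^{-2}$, and the value of $c_x$, in steps of a small multiple of $z^{-3}$. This gives at most $Cr_nz^{1/2}\cdot z^{3/2}$ pieces per cube. Cutting along block boundaries at most doubles the count.

In all there are at most $Cr_nz^{\nu_p}\le C/\oF(z)$ cells. Let $\mathcal N_\iota$ be the open $\iota$-neighborhood of $\mathcal N$. For large $n$, at most $C|\mathcal N_{2\iota}|/\oF(z)$ cells meet $\mathcal N_\iota$.

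The first bound of Lemma \ref{lem: stability}, at level $z-2\zeta/z^2$, now gives $\sum_i\Prob(S_i>0)\le C$. Hence $V_\varsigma$ is bounded in $\varsigma$, and $H_pV<\infty$. The second bound shows that, outside an event of probability $C\eta+o(1)$, $\cU$ implies $\cU'$ for every cell and both tails. By \eqref{eq: coupling}, we may also assume that every $\hat t_x$ is an $(\eta/z)$-maximizer of $\xi_x$. We work on this event and put $z^+=z+\zeta/z^2$. By \eqref{eq: ratio}, $z^+$ satisfies \eqref{eq: level} with limit $\chi e^{-2\zeta}$.

\underline{Step 5-(b)}. If $\max_iS_i(z^+)>\varsigma$, then $|Z_x|>z^+$ for some $x$. So $\cU$, and with it $\cU'$, occurs for some cell and tail, which forces $\hat T_n>z$. By \eqref{eq: poisson},
\[
\limsup_n\Prob(\hat T_n\le z)\le\exp(-\chi e^{-2\zeta}V_\varsigma)+C\eta.
\]
Letting $\eta$, $\varsigma$, and $\zeta$ tend to zero in this order gives $\limsup_n\Prob(\hat T_n\le z)\le e^{-\chi H_pV}$.

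\underline{Step 5-(c)}. Given $\iota$ and $\eta$, there is $\varsigma>0$ such that, for large $n$,
\begin{equation}
\mu\{x'\in\cB_{i(x)}:\rho(\vt_x,\vt_{x'})\le\eta^4\}>\varsigma\quad\text{for all }x\in\cX_0\setminus\mathcal N_\iota.
\label{eq: ball}
\end{equation}
To see this, cover the compact set $\cX_0\setminus\mathcal N_\iota$ by compact subsets of finitely many chart neighborhoods from Step 3. In each chart a block corresponds to an interval of values of $\alpha$ whose length tends to infinity. So at least half of a small cube centered at $\theta(x)$ corresponds to points of $\cB_{i(x)}$, and (P1) and (P4) give \eqref{eq: ball}.

If $\hat T_n>z^+$, then $\cU$ occurs for some cell and tail. The probability that it occurs for a cell meeting $\mathcal N_\iota$ is at most $C|\mathcal N_{2\iota}|$. For any other cell, $\cU'$ and \eqref{eq: ball} give $\max_iS_i(z)>\varsigma$. Since $V_\varsigma\le H_pV$,
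\[
\liminf_n\Prob(\hat T_n\le z^+)\ge e^{-\chi H_pV}-C\eta-C|\mathcal N_{2\iota}|.
\]
Let $\eta,\iota\to0$, apply the result at level $z-2\zeta/z^2$, and let $\zeta\to0$. Together with Step 5-(b), this proves
\[
\Prob(\hat T_n\le z)\to e^{-\chi H_pV}.
\]
By \eqref{eq: tail}, the level $z=b_n+y/(2u_n^2)$ satisfies \eqref{eq: level} with $\chi=e^{-y}/(H_pV)$. In view of \eqref{eq: delta}, part (a) follows.

\underline{Step 6}. Suppose that $\tau_x$ is constant. There is one block, and after a time shift we may take $\vt_x=(0,c_x,\omega_x)$. The law of $(\xi_x)$ then does not depend on $n$. Let $\overline T(\eta)$ and $\underline T(\eta)$ be the suprema over $x$ of the largest and of the smallest absolute value of an $\eta$-maximizer of $\xi_x$. They are finite by \eqref{eq: localization}, and $\overline T(0)>0$ almost surely because $Z$ has no atom. For each $\eta>0$, \eqref{eq: coupling} gives $\underline T(\eta)\le\hat T_n\le\overline T(\eta)$ with probability tending to one. By continuity and compactness, $\overline T(\eta)\downarrow\overline T(0)$ and $\underline T(\eta)\uparrow\underline T(0)$ as $\eta\downarrow0$. It remains to show that $\underline T(0)=\overline T(0)$ almost surely.

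Fix rationals $0<y<y'$. Cover $\cX_0$ by finitely many compact sets $\mathcal K$, each equipped with numbers $t_1,t_2$ and a unit vector $\omega_0$ such that $c_xy<t_1<t_2<c_xy'$ and $\omega_x^T\omega_0>0$ on $\mathcal K$. Put $B=\omega_0^T\bB$ and $\Xi_x(t)=c_x^{1/2}\xi_x(t/c_x)/(\omega_x^T\omega_0)$. The family $(\Xi_x-B)_{x\in\mathcal K}$ is independent of $B$. Let
\[
G=\sup_{x\in\mathcal K}\Big\{\max_{|t|\ge t_2}\Xi_x(t)-\max_{|t|\le t_1}\Xi_x(t)\Big\}.
\]
If $\underline T(0)<y$, no $\mathcal K$ has $G>0$. If $\overline T(0)>y'$, some $\mathcal K$ has $G\ge0$. Now write $N_\pm=B(\pm t_2)-B(\pm t_1)$. Then $G-(N_++N_-)/2$ is a function of $N_+-N_-$, the increments of $B$ outside $\{t_1<|t|<t_2\}$, and $(\Xi_x-B)$. These are independent of $N_++N_-$, so $\Prob(G=0)=0$. Hence $\Prob\{\underline T(0)<y<y'<\overline T(0)\}=0$, and part (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: strong}]
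Write $Y_i=X_i^T\beta(U_i)$, with $U_i$ uniform on $(0,1)$ and independent of $X_i$. Lemma 3 of \cite{OKH} states that, uniformly on $[\varepsilon/2,1-\varepsilon/2]$,
\[
\hat\beta(\tau)-\beta(\tau)=-n^{-1/2}J(\tau)^{-1}\mathbb S_n(\tau)+o_\Prob(n^{-3/4}\log n),\qquad\mathbb S_n(\tau)=n^{-1/2}\sum_{i=1}^n\{I(U_i\le\tau)-\tau\}X_i.
\]
Let $G_n$ be the empirical distribution function of the $U_i$. Let $S(k)$ be the sum of $X_i-\E X$ over the $k$ observations with smallest $U_i$. Then $S$ is a random walk independent of $G_n$, and
\[
\mathbb S_n(\tau)=\sqrt n\{G_n(\tau)-\tau\}\E X+n^{-1/2}\{S(nG_n(\tau))-\tau S(n)\}.
\]
The uniform empirical process can be coupled with a Brownian bridge with error $O_\Prob(n^{-1/2}\log n)$ \cite{KMT}. The first $n$ steps of a centered random walk in $\R^d$ with finite fourth moments can be coupled with a Brownian motion of the same covariance with error $O_\Prob(n^{1/4})$ \cite{Einmahl1989}. We make the two couplings independently.

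Since $\sup|G_n(\tau)-\tau|=O_\Prob(n^{-1/2})$, L\'evy's modulus of continuity allows us to replace $G_n(\tau)$ by $\tau$ in the second approximation, at cost $O_\Prob(n^{-1/4}\sqrt{\log n})$. So $\mathbb S_n$ is within $O_\Prob(n^{-1/4}\log n)$ of a Brownian bridge with covariance matrix $\E X(\E X)^T+\Cov(X)=\Sigma$. On an enlarged space, this bridge can be written as $\Sigma^{1/2}\{\bW(\tau)-\tau\bW(1)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm: grid}}

Let $z=\bar b_n+y/(2\bar u_n^2)$, so that $2L_n\oF(z)\to e^{-y}$. The separation condition gives $\log L_n\le(1+o(1))\log r_n$, hence $2z\le Ku_n$ for large $n$. Keep the notation of Step 2 above, and let $Z_j'$ maximize $\xi_{x^j}$ over $[-2z,2z]$. Then $\Prob(Z_j'\ne Z_{x^j})\le2\oF(2z)\le C\oF(z)e^{-z^3}$.

We apply \eqref{eq: AGG} to the events $\{|Z_j'|>z\}$, with $j\sim k$ if $j\ne k$ and $r_n(\tau_{x^j}-\tau_{x^k})$ is within $Cz$ of $\{0,\pm2r_nh\}$. Each index has at most $Cz^3$ neighbors. For differences near $0$, the pair $(Z_j',Z_k')$ has the law it would have under a single Brownian motion, so all of Lemma \ref{lem: pair} applies, up to the truncation error just bounded. For differences near $\pm2r_nh$, we use \eqref{eq: covariance} and Lemma \ref{lem: pair}(a). The right side of \eqref{eq: AGG} is therefore at most
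\[
CL_n\oF(z)\Big\{\sum_{l\ge1}e^{-ld_n/C}+z^3e^{-z^3/C}\Big\}\to0.
\]
Hence $\Prob(\max_j|Z_{x^j}|\le z)\to e^{-e^{-y}}$.

Now use \eqref{eq: coupling} and Lemma \ref{lem: stability} for the singletons $\{\vt_{x^j}\}$. Outside an event of probability $C\eta+o(1)$, if either of $\max_j|\hat t_{x^j}|$ and $\max_j|Z_{x^j}|$ exceeds $z+\zeta/z^2$, then the other exceeds $z$. Since $y$, $\zeta$, and $\eta$ are arbitrary, the two maxima have the same Gumbel limit. The theorem follows from \eqref{eq: delta}. \qed

\subsection{Proof of Proposition \ref{prop: constants}}

We have $\cE_1=(-E',E)$, where $E'$ is independent of $E$ and exponential with rate $2\int_0^12(1-s)\,ds=2$. So $H_1=\E[1/(E+E')]=2$.

For $p=2$, put $\mathsf n(s)=-(2(1-s),\frac32(1-s^2))^T$. Let $\varphi$ be the sum of a mass $2$ at $(1,1)^T$ and the image under $\mathsf n$ of $2\,ds$ on $(0,1)$. Then $\cE_2$ is the intersection of the half-planes $\{\mathsf n^T\theta<y\}$, where $(\mathsf n,y)$ runs through a Poisson process with intensity $\varphi\otimes dy$ on $y>0$. Since $\int\mathsf n\,d\varphi=0$,
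\[
\Prob(v\in\cE_2)=\exp\Big(-\frac12\int|\mathsf n^Tv|\,d\varphi\Big)=\Prob(-v\in\cE_2).
\]
Given $v\in\cE_2$, the process is Poisson on $\{y>\max(0,\mathsf n^Tv)\}$. Translating by $v$, we obtain for nonnegative measurable $\Psi$
\begin{equation}
\E[\Psi(\cE_2-v)I(v\in\cE_2)]=\E[\Psi(\cE_2)I(-v\in\cE_2)].
\label{eq: shift}
\end{equation}

Almost surely $\cE_2$ is a bounded polygon with a unique vertex minimizing $\alpha+\gamma$. This is the vertex whose two normals generate a cone containing $-(1,1)^T$. Equivalently, its normals are $\mathsf n(s_1),\mathsf n(s_2)$ with $s_1<1/3<s_2$. We sum $1/|\cE_2|$ over such vertices and use the multivariate Mecke formula \cite[Theorem 4.4]{LastPenrose}, with the substitution $y_k=\mathsf n(s_k)^Tv$. Writing $\mathcal C=\{\theta:\mathsf n(s_k)^T\theta<0,\ k=1,2\}$, this gives
\[
H_2=4\int_0^{1/3}\!\!\int_{1/3}^1|\det(\mathsf n(s_1),\mathsf n(s_2))|\int_{-\mathcal C}\E\Big[\frac{I(v\in\cE_2)}{|(\cE_2-v)\cap\mathcal C|}\Big]dv\,ds_2\,ds_1.
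\]
By \eqref{eq: shift}, the integral in $v$ equals one. Therefore
\[
H_2=12\int_0^{1/3}\!\!\int_{1/3}^1(1-s_1)(1-s_2)(s_2-s_1)\,ds_2\,ds_1=12\cdot\frac2{81}=\frac8{27},
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{prop: band}}

All bounds are uniform in $\tau\in[\varepsilon,1-\varepsilon]$. By Lemma \ref{lem: strong} and the smoothness of $\beta$,
\[
\hat\beta^{(j)}-\beta^{(j)}=O_\Prob(n^{-1/2}h'^{-3}+h')=O_\Prob(n^{-1/8}),\qquad j=1,2,3.
\]
The numbers $X_i^T\beta'(\tau)$ are bounded away from zero, and $y\mapsto1/\max(y,1/\log n)$ has Lipschitz constant $(\log n)^2$. Thus $\hat J(\tau)$ is within $O_\Prob(n^{-1/8}(\log n)^2)$ of $n^{-1}\sum_if(X_i^T\beta(\tau)\mid X_i)X_iX_i^T$. The summands and their derivatives in $\tau$ are bounded by $C\|X_i\|^2$. Bounding variances and integrating the derivative shows that this average is $J(\tau)+O_\Prob(n^{-1/2})$.

We also have $\hat\Sigma-\Sigma=O_\Prob(n^{-1/2})$ and $\sup_x|\hat\tau_x-\tau_x|=O_\Prob(u_n/r_n)$. Hence $\sup_x|\hat\ell_x/\ell_x-1|=o_\Prob(u_n^{-3})$ and $\hat V\to V$ in probability. Replacing $\ell_x$ and $b_n$ by their estimates therefore changes $2u_n^2(T_n-b_n)$ by $o_\Prob(1)$. \qed

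\section{High excursions of the Chernoff field}
\label{sec: field}

This appendix proves Lemmas \ref{lem: pair}--\ref{lem: stability}. They all rest on the following estimate for $\xi(t)=B(t)-t^2$. Put $R=\sup_{t\ge z}\xi(t)-\xi(z)$, which is independent of $\xi$ on $(-\infty,z]$. By scaling, $zR$ is distributed as $\sup_{s\ge0}\{B(s)-2s-s^2/z^3\}$. As $z\to\infty$, this increases to an exponential variable $R^*$ with rate $4$, and $\E[R^*e^{2R^*}]=1$.

\begin{lemma}[Barrier estimate]
\label{lem: barrier}
\leavevmode
\begin{enumerate}
\item[(a)] Let $z\ge3$ and $y>0$, and let $g\ge0$ be continuous on $[1,z-1]$ and zero elsewhere. Then
\[
\Prob\{\xi(t)-\xi(z)\le y-g(t)\text{ for all }t\in[0,z]\}\le C\oF(z)\,zy\,\exp\Big(2zy-2\int g\Big).
\]
\item[(b)] Fix an integer $N\ge2$ and $C_0>0$. Consider functions $b$ that are constant on $(-\infty,z/N]$ and on each $(jz/N,(j+1)z/N]$, $1\le j<N$, with $|b|\le C_0/z$ and $b(z)>0$. Uniformly over them, as $z\to\infty$,
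\[
\Prob\{\xi(t)-\xi(z)\le b(t)\text{ for all }t\le z\}\sim\oF(z)\,zb(z)\exp\Big(2\int_0^zb\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_t$ be the Feynman--Kac semigroup of Brownian motion on $(0,\infty)$, killed at zero, with potential $2y$. Its generator $\frac12\partial_y^2-2y$ is self-adjoint on $L^2(0,\infty)$ and has discrete spectrum. The top eigenvalue $-\kappa$ is simple, with positive normalized eigenfunction $\phi(y)\propto\Ai(4^{1/3}y+\mathsf a_1)$. Hence $\|P_t\|=e^{-\kappa t}$, and $e^{\kappa t}P_t$ converges in norm to the projection onto $\phi$. Ignoring the killing gives $P_11(y)\le Ce^{-2y}$, so $P_11\in L^2$. Ignoring the potential and using the reflection principle gives
\begin{equation}
|P_1G(y)|\le Cy\|G\|_2,\qquad G\in L^2(0,\infty).
\label{eq: smoothing}
\end{equation}
The shifts $\mathsf T_wG(y)=G(y+w)I(y+w>0)$ are contractions of $L^2(0,\infty)$, and $\mathsf T_w\phi\to\phi$ as $w\to0$.

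Let $b$ be a step function with $b(z)>0$ that is constant on $(-\infty,1)$ and on $(z-1,z]$. Let $\pi(b)$ denote the probability in (b). The process $\widetilde W(s)=\xi(z-s)-\xi(z)$, $0\le s\le z$, is a Brownian motion with drift $2(z-s)$. Its law has density $\exp(2\int_0^z\widetilde W-\frac23z^3)$ with respect to Wiener measure. Applying the Markov property to $b(z-s)-\widetilde W(s)$, we get
\begin{equation}
\pi(b)=\exp\Big(-\tfrac23z^3+2\int_0^zb\Big)\,\big(P_{t_0}\mathsf T_{w_1}P_{t_1}\cdots\mathsf T_{w_l}P_{t_l}G_0\big)(b(z)).
\label{eq: FK}
\end{equation}
Here $t_0,\dots,t_l$ and $w_1,\dots,w_l$ are the step lengths and the jumps of $s\mapsto b(z-s)$ on $[0,z]$, and $G_0(y)=\Prob\{\sup_{t\le0}\xi(t)\le y\}$. If the constraint on $t<0$ is dropped, the formula holds with $G_0=1$.

Since $t_0,t_l\ge1$, the last factor in \eqref{eq: FK} is at most $Cb(z)e^{-\kappa z}$, whatever the number and size of the jumps. Approximating $g$ from below by step functions and using \eqref{eq: tail} proves (a).

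In (b) the number of steps is fixed, their lengths tend to infinity, and the jumps tend to zero. So $e^{\kappa(z-1)}P_{t_0-1}\mathsf T_{w_1}\cdots P_{t_l}G_0\to e^\kappa\langle\phi,P_1G_0\rangle\phi$ in $L^2$. By \eqref{eq: smoothing} and $\phi(y)\sim\phi'(0)y$ as $y\downarrow0$,
\[
\pi(b)\sim C_1b(z)\exp\Big(-\tfrac23z^3-\kappa z+2\int_0^zb\Big)
\]
for a universal constant $C_1>0$. Finally, $\oF(z)=\E\pi(R)$, where $R$ is regarded as a constant barrier. Dominated convergence gives $\oF(z)\sim C_1z^{-1}e^{-2z^3/3-\kappa z}\E[R^*e^{2R^*}]$, which proves (b).
\end{proof}

To compare parameters, we put their processes on one time axis. Let $\vt_0=(0,1,\omega_0)$, $B=\omega_0^T\bB$, and $\xi=\xi_{\vt_0}$. The process $\bB_\perp=\bB-B\omega_0$ is independent of $B$. For $\vt=(a,c,\omega)$ with $\omega^T\omega_0>0$, write $\omega/(\omega^T\omega_0)=\omega_0+w$ and $k=c^{-3/2}(1+\|w\|^2)^{1/2}$. Up to an additive term free of $t$,
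\begin{equation}
\frac{c^{1/2}}{\omega^T\omega_0}\,\xi_\vt\Big(\frac{t-a}c\Big)\quad\text{equals}\quad\Xi_\vt(t):=\xi(t)+D_\vt(t),\qquad D_\vt(t)=w^T\bB_\perp(t)+(1-k)t^2+2kat.
\label{eq: common}
\end{equation}
Thus $Z_\vt>z$ exactly when the maximizer of $\Xi_\vt$ exceeds $a+cz$.

For a fixed large $K$, put $M=z^{-1/2}\sup_{|t|\le Kz}\|\bB_\perp(t)\|$. Its law is sub-Gaussian and free of $z$. To the right of $t_0$, the process $\Xi_\vt$ has variance rate $1+\|w\|^2$ and drift at most $-2k(t_0-a)$. So if $\rho(\vt_0,\vt)/z^3$ and $|t_0/z-1|$ are small enough,
\begin{equation}
\Prob\Big\{\sup_{t\ge t_0}\Xi_\vt(t)-\Xi_\vt(t_0)>y/t_0\Big\}\le e^{-3y},\qquad y>0.
\label{eq: overshoot}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem: pair}]
(a) On $\{Z>z\}$ we have $\xi(t)-\xi(z)\le R$ for all $t$. Integrating over $[0,z]$ gives $N^+(\xi)\ge\sqrt{3/z^3}(\frac23z^3-zR)$. For $\iota\in(0,1)$, Lemma \ref{lem: barrier}(a) gives
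\[
\Prob(Z>z,\ zR>\tfrac23\iota z^3)\le C\oF(z)\E[R^*e^{2R^*}I(R^*>\tfrac23\iota z^3)]\le C\oF(z)e^{-2\iota z^3/3}.
\]
The same holds for the other sign and for $\xi'$. Apart from these events, both normal variables are at least $(1-\iota)\sqrt{4z^3/3}$. We may take $\varrho\ge0$. A tail bound for their sum shows that this has probability at most $\exp\{-\frac43z^3(1-\iota)^2/(1+\varrho)\}$. Choose $\iota$ with $2(1-\iota)^2>1+\varrho$ and use \eqref{eq: tail}.

(b) After time is rescaled by $z$, the inner product is a fixed continuous function of $(a-a')/z$, $c$, $c'$, $\omega$, and $\omega'$. It vanishes when $|a-a'|/z$ is large. The kernels have norm one and determine both the sign and the parameter, so the inner product equals one only if these agree. Compactness gives the claim.

(c) Write $\rho=\rho(\vt,\vt')$. By (a) and (b), we may assume that $\rho\le\rho_1z^3$ for a small constant $\rho_1$. Normalize the parameter with the larger value of $a+cz$ to be $\vt_0$, and call the other $\vt=(a,c,\omega)$. Then $z'=a+cz$ satisfies $0\le z-z'\le C\rho/z^2$. Put
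\[
D=D_\vt-D_\vt(z),\qquad\Omega=\max_{[z',z]}D\ge0,\qquad\overline R=\max\Big\{R,\ \sup_{t\ge z}\Xi_\vt(t)-\Xi_\vt(z)\Big\}.
\]
On $\{Z_{\vt_0}>z\}$ we have $\xi-\xi(z)\le R$ everywhere, and hence $\sup_{t\ge z'}\Xi_\vt(t)-\Xi_\vt(z)\le\overline R+\Omega$. If also $Z_\vt>z$, this supremum is global, and so
\[
\xi(t)-\xi(z)\le\overline R-(D(t)-\Omega)_+,\qquad t\le z.
\]
The variable $\overline R$ and the restrictions of $B$ and $\bB_\perp$ to $[0,z]$ are independent. Lemma \ref{lem: barrier}(a) and \eqref{eq: overshoot} give
\begin{equation}
\Prob(Z_{\vt_0}>z,Z_\vt>z)\le C\oF(z)\,\E\exp\Big\{-2\int_1^{z-1}(D-\Omega)_+\Big\}.
\label{eq: pair}
\end{equation}

The deterministic part of $D$ is $q(t)=(k-1)(z^2-t^2)-2ka(z-t)$. On $[0,z]$ we have $|q'|\le C\rho/z^2$ and $|D-q|\le C\sqrt\rho\,M/z$. Hence $z\Omega\le C\rho^2/z^3+C\sqrt\rho\,M$, and
\begin{equation}
\int_1^{z-1}(D-\Omega)_+\ge\int_0^zq_+-C\rho/z-C\rho^2/z^3-C\sqrt\rho\,M.
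\label{eq: area}
\end{equation}
Since $k-1=\frac12\|w\|^2-\frac32(c-1)+O(\rho^2/z^6)$,
\[
\int_0^zq=\tfrac23(k-1)z^3-kaz^2=\tfrac13z^3\|w\|^2+z^2(z-z')+O(\rho^2/z^3).
\]
The functions $1-s^2$ and $1-s$ are linearly independent, so $\int_0^z|q|\ge(z^3|k-1|+z^2|a|)/C$. Adding the last two estimates and using $z'\le z$, we get $2\int_0^zq_+\ge\rho/C-C\rho^2/z^3$. For small $\rho_1$ and large $z$, the right side of \eqref{eq: area} is thus at least $\rho/C-C\sqrt\rho\,M$. Its left side is nonnegative and $M$ is sub-Gaussian, so the expectation in \eqref{eq: pair} is at most $Ce^{-\rho/C}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: local}]
Let $j$ run over $0,\dots,l$, with $\theta_0=0$, and put $g=\max_jg_{\theta_j}$. By the definition of $\cE_p$,
\[
\Prob(\theta_1,\dots,\theta_l\in\cE_p)=\exp\Big\{-2\max_j(\alpha_j+\gamma_j)\Big\}\,\E\exp\Big(-2\int_0^1g\Big).
\]
Let $z_j=a_j+c_jz$ and $z_*=\max_jz_j$. By \eqref{eq: ratio}, $\oF(z_*)/\oF(z)$ converges to the first factor. We must show that $\Prob(\mathcal I)/\oF(z_*)$ converges to the second, where $\mathcal I=\bigcap_j\{Z_{\vt_j}>z\}$. Put
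\[
D_j=D_{\vt_j}-D_{\vt_j}(z_*),\qquad R_j=\sup_{t\ge z_*}\Xi_{\vt_j}(t)-\Xi_{\vt_j}(z_*),\qquad\Omega=\max_j\max_{[\min_iz_i,\,z_*]}|D_j|.
\]

We condition on the two Brownian motions $z_*\{\bB(z_*+s/z_*^2)-\bB(z_*)\}$ and $z_*^{-1/2}\{\bB_\perp(z_*-z_*s)-\bB_\perp(z_*)\}$, $s\ge0$. They are independent of each other and of $\xi$ on $(-\infty,z_*]$. Their laws are free of $z$, so we may take them to be the same for all $z$. By \eqref{eq: common}, almost surely $z_*D_j(z_*s)\to g_{\theta_j}(s)$ uniformly on $[-2,1]$, where $W$ is $O^T$ times the second motion. In particular $z_*\Omega\to0$. Also, all the $z_*R_j$ converge almost surely to one exponential variable $R^*$ with rate $4$, which is a function of the first motion.

On $\mathcal I$, an index with $z_j=z_*$ shows that $\xi-\xi(z_*)\le\max_jR_j+\Omega$ on $[\min_iz_i,z_*]$. So $\mathcal I$ implies
\[
\xi(t)-\xi(z_*)\le\max_jR_j+2\Omega-\max_jD_j(t),\qquad t\le z_*,
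\]
where $\max_jD_j\ge D_0=0$. Conversely, suppose that
\[
\xi(t)-\xi(z_*)<\min_jR_j-\max_jD_j(t),\qquad-2z_*\le t\le z_*.
\]
Then either $\mathcal I$ occurs or some $Z_{\vt_j}<-3z/2$. The latter event has unconditional probability $o(\oF(z_*))$.

Fix $N$ and use the steps of Lemma \ref{lem: barrier}(b) at level $z_*$. On each step let $z_*b^+=R^*-\inf g+1/N$ and $z_*b^-=R^*-\sup g-1/N$, with the extrema over the corresponding values of $s=t/z_*$. On the unbounded step, take instead $z_*b^+=R^*+1$, and take the supremum in $b^-$ over $[-2,1/N]$. For large $z$, $b^+$ lies above the first barrier and $b^-$ lies strictly below the second. As $N\to\infty$,
\[
z_*b^\pm(z_*)\to R^*>0,\qquad\int_0^{z_*}b^\pm\to R^*-\int_0^1g.
\]
By Lemma \ref{lem: barrier}(b), the conditional probability of the first event, divided by $\oF(z_*)$, has upper limit at most $R^*\exp(2R^*-2\int_0^1g)$. For the second event the lower limit is at least this quantity, whose expectation is $\E\exp(-2\int_0^1g)$.

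Fatou's lemma now gives the lower bound for $\Prob(\mathcal I)$. For the upper bound, Lemma \ref{lem: barrier}(a) bounds the first conditional ratio by $Cye^{2y}$, where $y=z_*(\max_jR_j+2\Omega)$. By \eqref{eq: overshoot}, the bound $z_*\Omega\le C(1+M)$, and H\"older's inequality, this is bounded in $L^{5/4}$. The ratios are therefore uniformly integrable, and the upper bound follows.
\end{proof}

The last proof isolates one Gaussian increment to rule out near-ties. Related Gaussian shift arguments are used for ties and atoms of maximizers in \cite{KimPollard1990,CCJN}. Here the bound has to be relative to $\oF(z)$.

\begin{proof}[Proof of Lemma \ref{lem: stability}]
Normalize one point of $\Theta$ to be $\vt_0$, and put $z_j=z+j\zeta/(3z^2)$ for $j=1,2$. If $\rho_0$ and $\eta$ are small, then every parameter occurring in $\cU$ or $\cU'$ satisfies
\[
\rho(\vt_0,\vt)\le1,\qquad a+cz\le z_1,\qquad a+c(z+\zeta/z^2)\ge z_2,
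\]
and the factor $c^{1/2}/(\omega^T\omega_0)$ in \eqref{eq: common} is at most $2$. For two such parameters, \eqref{eq: common} gives
\begin{equation}
z\sup_{|t|\le Kz}|D_\vt(t)-D_{\vt'}(t)|\le C_2(1+M)\sqrt{\rho(\vt,\vt')}.
\label{eq: modulus}
\end{equation}
We discard the event in \eqref{eq: localization}. On the common time axis, all the near-maximizers involved then lie in $[-Kz,Kz]$. Define
\[
G=z\sup_{\vt\in\Theta}\Big\{\max_{[z_2,Kz]}\Xi_\vt-\max_{[-Kz,z_1]}\Xi_\vt\Big\}.
\]
The event $\cU$ implies $G\ge-2\eta$. If $G>3\eta$ and $2C_2(1+M)\eta\le1$, then \eqref{eq: modulus} shows that $\cU'$ occurs. Hence, off the discarded event,
\begin{equation}
\cU\setminus\cU'\subset\{|G|\le3\eta\}\cup\{G\ge-2,\ 2C_2(1+M)\eta>1\}.
\label{eq: bad}
\end{equation}

By \eqref{eq: modulus} with $\vt'=\vt_0$, the event $\{G\ge-2\}$ implies
\[
\xi(t)-\xi(z_1)\le\sup_{t'\ge z_1}\xi(t')-\xi(z_1)+C(1+M)/z,\qquad0\le t\le z_1.
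\]
Lemma \ref{lem: barrier}(a) at level $z_1$ gives $\Prob(G\ge-2\mid\bB_\perp)\le Ce^{CM}\oF(z)$. This proves the bound on $\Prob(\cU)$. It also shows that the second event in \eqref{eq: bad} has probability at most $C\eta\E[(1+M)e^{CM}]\oF(z)\le C\eta\oF(z)$.

Finally, $G=z\{B(z_2)-B(z_1)\}+G'$, where $G'$ depends only on $\bB_\perp$ and the increments of $B$ outside $[z_1,z_2]$. The first term is independent of $G'$ and normal with variance $\zeta/3$. Its density $\varphi_\zeta$ satisfies $\varphi_\zeta(y)\le C\int_{y-1}^{y+1}\varphi_\zeta$ for all $y$. So on $[-1,1]$ the density of $G$ is at most $C\Prob(G\ge-2)\le C\oF(z)$. This gives $\Prob(|G|\le3\eta)\le C\eta\oF(z)$ and completes the proof.
\end{proof}

\end{document}
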